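# EXACT CONDITIONS FOR HIGH-ORDER STRICT EFFICIENCY IN SET OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize strict minimizers of a set-valued map under the set approach and compute the best constant in their definition. For cone-convex maps between normed spaces, a high-order subdifferential gives a necessary and sufficient condition of every order. This holds for the possibly less relation and, if the value at the reference point is cone-compact, for the l-type less relation. For cone-convex maps on a finite-dimensional space, Ha's high-order directional derivative also gives such a condition whenever it exists in all admissible directions. Our main result is a necessary and sufficient second-order multiplier rule for the l-type relation that does not require convexity of the map. It applies to finite-dimensional problems with a solid polyhedral cone and a polyhedral feasible set, when the values are $C^2$ images of a compact manifold with corners and three nondegeneracy conditions hold at the reference point.

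**Key words:** Set optimization, strict minimizer, directional derivative, subdifferential, second-order optimality condition

**Mathematics Subject Classification (2020):** 49J53, 90C29, 90C46

## 1. Introduction

Let $X$ and $Y$ be normed spaces, with $Y$ ordered by a cone $K$. We consider the set optimization problem (SOP)

$$\mathrm{Min}_{x\in\Omega}F(x),$$

where $F:\Omega\subseteq X\rightrightarrows Y$. Following Kuroiwa [15], the values of $F$ are compared as whole sets.

A minimizer $\bar x$ is strict of order $k$ if the objective deteriorates at least like $\|x-\bar x\|^k$ near it. Such points were studied by Auslender [1] and Studniarski [20] for scalar problems, by Jiménez [13] for vector problems, and by Flores-Bazán and Jiménez [8] for set-valued problems with the vector approach. Within the set approach, Michalak and Studniarski [17] treated the possibly less relation $\preceq_p$. Ha [11] treated both $\preceq_p$ and the l-type less relation $\preceq_l$.

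The main conditions of [11] leave a gap. A directional derivative $D^k_\theta F$ gives a necessary condition of every order, but the sufficient condition covers only $k=1$ and $K$-convex maps [11, Theorem 6.2]. The subdifferential condition [11, Theorem 6.3] is a sufficient condition of order one. The derivative test available for $\preceq_l$ is also of order one [11, Theorem 6.4], and further conditions for this relation are asked for in the conclusions of that paper. Our numbering and comments refer to the preprint of [11]. According to its abstract, the revised version also contains conditions with limiting subdifferentials and coderivatives.

Among related works, Bouza et al. [4] prove a Fermat rule for Lipschitz maps, and Durea and Florea [7] give a first-order necessary condition for sharp solutions. Ghosh et al. [9] use second derivatives in a Newton method for maps with finite values. We know of no necessary and sufficient second-order multiplier rule for $\preceq_l$ that allows a continuum of minimal points in $F(\bar x)$.

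We prove three results, each with a formula for the best constant of strictness.

- For $K$-convex maps with $\dim X<\infty$, the sufficient condition of [11, Theorem 6.2], written with $D^k_\theta F$, is necessary and sufficient for every $k$, provided this derivative exists (Corollary 5.1). For $k>1$ the restriction on the dimension cannot be omitted.
- For $K$-convex maps between arbitrary normed spaces, strictness of order $k$ holds if and only if a subdifferential of order $k$ is absorbing (Theorem 5.2). For $\preceq_l$ we assume that $F(\bar x)$ is $K$-compact.
- For finite-dimensional nondegenerate $C^2$ families $F(x)=f(x,U)$ with polyhedral $K$ and $\Omega$, a multiplier rule characterizes $\preceq_l$-strictness of order two (Theorem 6.1). Neither $F$ nor its values need be convex.

The third result cannot be reached through $D^k_\theta F$, which exists for a continuous map only if $F(\bar x)$ is a singleton (Lemma 4.1). The rule contains a sup-inf term, because the point of $F(\bar x)$ that $F(x)$ fails to dominate may move with $x$. In Example 6.1 this movement is the only source of strictness.

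The convex results adapt the classical duality between growth and approximate subgradients [21]; see [6] for order one. Rescaled approximate subdifferentials were used as second-order objects by Hiriart-Urruty and Seeger [12]. In the nonconvex part, parabolic curves and duality are used as in [2, 3], and the extra term is akin to Kawasaki's envelope-like effect [14]. The comparison of two sets along a common normal resembles the doubling of variables for viscosity solutions [5].

Sections 2 and 3 fix the notation and give a scalarization. Derivatives and subdifferentials are discussed in Section 4. The convex and nonconvex cases are treated in Sections 5 and 6, and Section 7 concludes.

## 2. Preliminaries

2.1. **Notation.** The spaces $X$ and $Y$ are real normed spaces, $\mathbb B$ denotes a closed unit ball, and $\mathrm{dist}(y,A)$ is the distance from $y$ to $A$. The cone $K\subset Y$ is closed, convex and pointed, and $K^*$ is its nonnegative dual cone. We write $y\le y'$ if $y'-y\in K$, and $\mathrm{Min}(A)$ for the set of minimal points of $A$. The cone is *solid* if $\mathrm{int}K\ne\emptyset$.

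A set $A$ is *$K$-compact* if each cover of $A$ by sets $O+K$, with $O$ open, has a finite subcover. Such a set lies in $M+K$ for some bounded $M$, and satisfies $A+K=\mathrm{Min}(A)+K$ [16].

The map $F$ has nonempty values, and $\bar x$ is a fixed nonisolated point of $\Omega$. A direction $d$ is *admissible* if $\bar x+td\in\Omega$ for all small $t>0$. The map $F$ is *$K$-convex* if the set $\{(x,y):x\in\Omega,\ y\in F(x)+K\}$ is convex.

2.2. **Set order relations and strict minimizers.** For nonempty $A,B\subseteq Y$, put

$$A\preceq_l B\iff B\subseteq A+K,\qquad A\preceq_p B\iff B\cap(A+K)\neq\emptyset .$$

Throughout, $r\in\{l,p\}$ and $k\geq1$ is a real number. The function $\phi:\mathbb R_+\to\mathbb R_+$ is *admissible*, that is, nondecreasing and vanishing exactly at $0$.

**Definition 2.1** ([11]). The point $\bar x$ is a *$(\preceq_r,\phi)$-strict local minimizer* with constant $\alpha>0$ if

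$$F(x)+\alpha\phi(\|x-\bar x\|)\mathbb B\not\preceq_r F(\bar x)$$

for all $x\in\Omega\setminus\{\bar x\}$ near $\bar x$.

Let $\mu_r(\phi)$ be the supremum of these constants, with value $0$ if there is none. For $\phi(t)=t^k$ we write $\mu_r^k$, and we call $\bar x$ *$\preceq_r$-strict of order $k$* if $\mu^k_r>0$.

## 3. Scalarization of strict efficiency

For $x\in\Omega$, set

$$g_l(x):=\sup_{\bar y\in F(\bar x)}\mathrm{dist}(\bar y,F(x)+K),\qquad g_p(x):=\inf_{\bar y\in F(\bar x)}\mathrm{dist}(\bar y,F(x)+K).$$

These are the half-distances used in [11], taken with the scalarizing function $\mathrm{dist}(\cdot,-K)$. With this choice the scalarization of [11, Proposition 5.1] preserves constants and needs no assumptions.

**Proposition 3.1.** (a) *One has*

$$\mu_r(\phi)=\liminf_{x\to\bar x,\ x\in\Omega\setminus\{\bar x\}}\frac{g_r(x)}{\phi(\|x-\bar x\|)}.$$

(b) *If $F$ is $K$-convex, then for $x,x'\in\Omega$ and $0<\tau<1$,*

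$$g_r((1-\tau)x+\tau x')\le(1-\tau)g_r(x)+\tau g_l(x').\tag{1}$$

*In particular, $g_l$ is convex and $t\mapsto g_r(\bar x+td)/t$ is nondecreasing.*

*Proof.* For $\rho>0$, the inequality $g_r(x)<\rho$ implies $F(x)+\rho\mathbb B\preceq_rF(\bar x)$, and this relation implies $g_r(x)\le\rho$. This proves (a).

If $F$ is $K$-convex, each function $\mathrm{dist}(\bar y,F(\cdot)+K)$ is convex. Bound its value at $x'$ by $g_l(x')$ and take the supremum or infimum over $\bar y\in F(\bar x)$ to get (1). Monotonicity follows on taking $x'=\bar x$, since $g_l(\bar x)=0$. □

## 4. High-order directional derivatives and subdifferentials

For an admissible direction $d$, put

$$\delta^k_r(d):=\liminf_{t\downarrow0}t^{-k}g_r(\bar x+td).$$

This quantity is always defined, and it is positively homogeneous of degree $k$.

We compare it with the derivative of [10, 11]. Whenever that derivative appears, $K$ is solid and $\theta:Y\to\mathbb R$ is continuous and sublinear, with $\{\theta\le0\}=-K$ and $\{\theta<0\}=-\mathrm{int}K$. This is the setting of [11, Theorem 6.2]. Put

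$$A_t:=t^{-k}\big(F(\bar x+td)-F(\bar x)\big),\qquad h_\theta(A,B):=\sup_{b\in B}\inf_{a\in A}\theta(a-b).$$

If a nonempty $K$-compact set $A$ satisfies $\max\{h_\theta(A_t,A),h_\theta(A,A_t)\}\to0$ as $t\downarrow0$, then the derivative *exists* and $D^k_\theta F(\bar x,d):=\mathrm{Min}(A)$.

**Lemma 4.1.** *Assume that $D^k_\theta F(\bar x,d)$ exists.*

(a) *$t^{-k}g_p(\bar x+td)\to\inf\{\mathrm{dist}(v,-K):v\in D^k_\theta F(\bar x,d)\}$ as $t\downarrow 0$.*

(b) *If $\mathrm{dist}(\bar y,F(\bar x+td)+K)\to0$ for every $\bar y\in F(\bar x)$, then $F(\bar x)$ is a singleton. This applies in particular when $F$ is $K$-convex.*

*Proof.* Choose $e\in\mathrm{int}K$ with $\theta(-e)=-1$. If $\theta(a-b)<\varepsilon$, then $a\le b+\varepsilon e$. Hence, for each $\varepsilon>0$ and all small $t$,

$$A+\varepsilon e\subseteq A_t+K,\qquad A_t+\varepsilon e\subseteq A+K .$$

Since $t^{-k}g_p(\bar x+td)=\mathrm{dist}(0,A_t+K)$ and $A+K=\mathrm{Min}(A)+K$, assertion (a) follows.

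For (b), let $\bar y,\bar y'\in F(\bar x)$. The distance from $\bar y-\bar y'$ to $t^k(A_t+K)$ tends to $0$. For small $t$ this set lies in $t^k(M-e)+K$, with $M$ bounded. Thus $\bar y-\bar y'\in K$. By symmetry and pointedness, $\bar y=\bar y'$. If $F$ is $K$-convex, the distance in (b) is a finite nonnegative convex function of $t$ vanishing at $0$, so it tends to $0$. □

We now enlarge the subdifferential of [11]. Given $\varepsilon>0$, points $\bar y_1,\dots,\bar y_\nu\in F(\bar x)$ and functionals $y_1^*,\dots,y_\nu^*\in K^*$, consider the following condition on $x^*\in X^*$:

$$\langle x^*,x-\bar x\rangle\le\sum_{i=1}^\nu\langle y_i^*,y_i-\bar y_i\rangle+\varepsilon\Big(1-\sum_{i=1}^\nu\|y_i^*\|\Big)\quad\forall x\in\Omega,\ \forall y_1,\dots,y_\nu\in F(x).\tag{2}$$

**Definition 4.1.** We write $x^*\in\partial^\varepsilon_lF(\bar x)$ if (2) holds for some $\nu$, $\bar y_i$ and $y_i^*$. We write $x^*\in\partial^\varepsilon_pF(\bar x)$ if, for every $\bar y_1\in F(\bar x)$, it holds with $\nu=1$ and some $y_1^*$. The *subdifferential of order $k$* is

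$$\partial_r^{(k)}F(\bar x):=\{x^*:\ t^{k-1}x^*\in\partial_r^{t^k}F(\bar x)\text{ for all sufficiently small }t>0\}.$$

**Lemma 4.2.** (a) *If $x^*\in\partial^\varepsilon_rF(\bar x)$ and $g_r(x)<\varepsilon$, then $\langle x^*,x-\bar x\rangle\le\varepsilon$.*

(b) *Let $F$ be $K$-convex, with $F(\bar x)$ $K$-compact if $r=l$, and let $\varepsilon'>\varepsilon$. If $\langle x^*,x-\bar x\rangle\le\varepsilon$ whenever $g_r(x)<\varepsilon'$, then $x^*\in\partial_r^\varepsilon F(\bar x)$.*

*Proof.* (a) If $r=p$, first choose $\bar y_1$ with $\mathrm{dist}(\bar y_1,F(x)+K)<\varepsilon$. In both cases there are $y_i\in F(x)$ with $y_i-\bar y_i\in\varepsilon\mathbb B-K$. Insert them in (2).

(b) If $r=l$, choose $\bar y_1,\dots,\bar y_\nu\in F(\bar x)$ such that the sets $\bar y_i+(\varepsilon'-\varepsilon)\mathbb B+K$ cover $F(\bar x)$. If $r=p$, take $\nu=1$ and any $\bar y_1\in F(\bar x)$. In both cases, $\max_i\mathrm{dist}(\bar y_i,F(x)+K)<\varepsilon$ implies $g_r(x)<\varepsilon'$. Therefore the convex set

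$$M:=\{(z_1,\dots,z_\nu,\langle x^*,x-\bar x\rangle):x\in\Omega,\ z_i\in F(x)+K-\bar y_i\}$$

does not meet the open convex set $\{(z,\tau):\max_i\|z_i\|<\varepsilon<\tau\}$. Separation gives $(y_1^*,\dots,y_\nu^*,\beta)\ne0$, with $\beta\geq0$, such that

$$\beta\tau-\sum_i\langle y_i^*,z_i\rangle\le\varepsilon\Big(\beta-\sum_i\|y_i^*\|\Big)\qquad\forall(z,\tau)\in M.$$

Since $0\in M$, we have $\beta>0$, and we may take $\beta=1$. Each $z_i$ may be increased by any element of $K$, so $y_i^*\in K^*$. This is (2). □

## 5. Necessary and sufficient conditions for K-convex maps

We begin with a condition along rays.

**Theorem 5.1.** *Let $F$ be $K$-convex. Assume one of the following:*

(i) *$k=1$;*

(ii) *$\dim X<\infty$, and $\mathrm{span}(\Omega-\bar x)$ has a basis of admissible directions $e_i$ with $g_l(\bar x+te_i)=O(t^k)$.*

*Then*

$$\mu_r^k=\inf\{\delta_r^k(d):d\text{ admissible},\ \|d\|=1\}.$$

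*Proof.* Denote the infimum by $m$. Proposition 3.1(a) gives $\mu_r^k\le m$. In case (i), Proposition 3.1(b) gives $g_r(x)\ge\delta^1_r(x-\bar x)\ge m\|x-\bar x\|$, and equality follows.

In case (ii) we may assume $\mu_r^k<\infty$. Take $\bar x+t_jd_j\in\Omega$ with $t_j\downarrow0$, $\|d_j\|=1$, $d_j\to d$ and $t_j^{-k}g_r(\bar x+t_jd_j)\to\mu_r^k$. Let $S$ be the simplex with vertices $0$ and the $e_i$, and let $e$ be a relative interior point of $S$. By convexity of $g_l$, there is a constant $c$ such that $g_l(\bar x+te')\le ct^k$ for all $e'\in S$ and all small $t$.

Fix $0<\tau<1$. For large $j$, the point $e'_j:=e+\frac{1-\tau}{\tau}(d-d_j)$ belongs to $S$, and

$$d_\tau:=(1-\tau)d+\tau e=(1-\tau)d_j+\tau e_j'.$$

So $d_\tau$ is admissible, and (1) yields

$$m\|d_\tau\|^k\le\delta_r^k(d_\tau)\le(1-\tau)\mu^k_r+\tau c .$$

Let $\tau\downarrow0$. □

**Corollary 5.1.** *Let $F$ be $K$-convex, and let $\dim X<\infty$ or $k=1$. Assume that $D^k_\theta F(\bar x,d)$ exists for all admissible unit directions $d$. Then*

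$$\mu^k_l=\mu_p^k=\inf\{\mathrm{dist}(v,-K):v\in D^k_\theta F(\bar x,d),\ d\text{ admissible},\ \|d\|=1\}.\tag{3}$$

*In particular, $\bar x$ is $\preceq_r$-strict of order $k$ if and only if this infimum is positive.*

*Proof.* Lemma 4.1(b) gives $g_l=g_p$. Lemma 4.1(a) then identifies $\delta^k_r$ and supplies the bound in (ii). Apply Theorem 5.1. □

For $k=1$, positivity of (3) is the sufficient condition of [11, Theorem 6.2(b)].

**Example 5.1.** Neither requirement in (ii) can be omitted. Let $Y=\mathbb R$, $K=\mathbb R_+$, $\Omega=X$, $\bar x=0$ and $F(x)=\{\psi(x)\}$.

(i) Let $k>1$, $X=\ell^k$ and $\psi(x)=\sum_i\psi_i(x_i)$. Here $\psi_i(s)=|s|^k$ for $|s|\le1/i$, and $\psi_i$ is continued by its tangent lines. The function $\psi$ is convex, and dominated convergence gives $\psi(td)/t^k\to\|d\|^k$. So the infimum in (3) equals $1$. For the coordinate vectors $e_i$, however, $\psi(te_i)\le kt\,i^{1-k}\to0$ as $i\to\infty$. Hence $\mu_r^k=0$.

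(ii) Let $X=\mathbb R^2$ and $\psi(x)=\max\{x_1^2-x_2,\ \max\{x_2,0\}^{3/2}\}$. Then $\delta^2_r(\pm1,0)=1$, and $\delta_r^2(d)=\infty$ when $d_2\ne0$. Yet $\psi(t,t^2)=|t|^3$, so $\mu_r^2=0$.

The dual condition needs no restriction on the dimension and no differentiability.

**Theorem 5.2.** *Let $F$ be $K$-convex, with $F(\bar x)$ $K$-compact if $r=l$.*

(a) *If $\phi$ is left-continuous, then $\mu_r(\phi)$ is the supremum of the numbers $\alpha>0$ such that*

$$\frac{\alpha\phi(t)}{t}\,\mathbb B_{X^*}\subseteq\partial_r^{\alpha\phi(t)}F(\bar x)\quad\text{for all sufficiently small }t>0,\tag{4}$$

*and it is $0$ if there is no such number.*

(b) *The following assertions are equivalent:*

1. *$\bar x$ is $\preceq_r$-strict of order $k$;*
2. *$0\in\mathrm{int}\,\partial^{(k)}_rF(\bar x)$;*
3. *every $x^*\in X^*$ has a positive multiple in $\partial_r^{(k)}F(\bar x)$.*

*Proof.* (a) Assume (4). Let $x\in\Omega$ be close to $\bar x$, and let $0<t<\|x-\bar x\|$. If $g_r(x)<\alpha\phi(t)$, then Lemma 4.2(a), applied to all points of the ball in (4), gives $\|x-\bar x\|\le t$. This is impossible, so $g_r(x)\ge\alpha\phi(t)$. Letting $t\uparrow\|x-\bar x\|$, we get $\mu_r(\phi)\ge\alpha$.

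Conversely, let $0<\alpha<\alpha'<\mu_r(\phi)$. For small $t$, we have $g_r(x)\ge\alpha'\phi(t)$ whenever $x\in\Omega$ and $\|x-\bar x\|=t$. By Proposition 3.1(b), the same holds when $\|x-\bar x\|\ge t$. Thus $g_r(x)<\alpha'\phi(t)$ implies $\|x-\bar x\|<t$. Lemma 4.2(b), with $\varepsilon=\alpha\phi(t)$ and $\varepsilon'=\alpha'\phi(t)$, gives (4).

(b) If $0<\alpha<\mu^k_r$, replace $t$ by $\alpha^{-1/k}t$ in (4) to get $\alpha^{1/k}\mathbb B_{X^*}\subseteq\partial_r^{(k)}F(\bar x)$. So 1 implies 2, and 2 clearly implies 3.

Suppose that 3 holds and $\mu_r^k=0$. Then there are $x_j\to\bar x$ in $\Omega$ and numbers $t_j>0$ with $g_r(x_j)<t_j^k$ and $\|x_j-\bar x\|/t_j\to\infty$. For each $x^*\in\partial^{(k)}_rF(\bar x)$, Lemma 4.2(a) gives $\langle x^*,x_j-\bar x\rangle\le t_j$ for large $j$. By 3, the sequence $(x_j-\bar x)/t_j$ is weakly bounded. The uniform boundedness principle makes it bounded, a contradiction. □

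**Remark 5.1.** The subdifferential $\partial F(\bar x)$ of [11] consists of the $x^*$ satisfying (2) with $\nu=1$ and $\|y_1^*\|=1$. Its sum with the normal cone $N(\Omega,\bar x)$ lies in every $\partial^\varepsilon_lF(\bar x)$. So the hypothesis $\mu\mathbb B_{X^*}\subseteq\partial F(\bar x)+N(\Omega,\bar x)$ of [11, Theorem 6.3] implies (4) for $r=l$ and $\phi(t)=t$.

That hypothesis does not imply $\preceq_p$-strictness, which is the conclusion stated in the preprint. Indeed, for $F(x)=[\,|x|,|x|+1]$ on $\mathbb R$ and $K=\mathbb R_+$, one has $\partial F(0)=[-1,1]$, while $g_p$ vanishes near $0$. This is why $\partial_p^\varepsilon F(\bar x)$ involves every point of $F(\bar x)$.

## 6. Necessary and sufficient conditions of order two without convexity

6.1. **The setting.** In this section $X=\mathbb R^n$, the space $Y=\mathbb R^m$ is Euclidean, $K$ is solid and polyhedral, and $\Omega$ is a convex polyhedron. Its tangent and normal cones at $\bar x$ are $T_\Omega$ and $N_\Omega$. We consider

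$$F(x)=\{f(x,u):u\in U\},\qquad x\in X,$$

where $U$ is a compact $C^2$ manifold with corners and $f$ is of class $C^2$. Thus each $u\in U$ has a chart, fixed once and for all, that sends $u$ to $0$ and identifies $U$ locally with a cone

$$T=\{v\in\mathbb R^q:v_i\ge0\text{ for }i\in I\}.$$

In this chart $f$ is the restriction of a $C^2$ map on an open set. Finite sets, spheres, balls, boxes and simplices are examples of such $U$. We write $g=g_l$ and denote scalar products by juxtaposition. Note that $F(x)+K$ is closed and $g(x)=O(\|x-\bar x\|)$.

A pair $(u',\lambda')\in U\times K^*$ is *stationary at $x$* if $\xi':=\lambda'f_u(x,u')$ is nonnegative on the tangent cone to $U$ at $u'$. In a chart as above containing $u'$, this means

$$\xi'_i=0\ \ (i\notin I),\qquad u'_i\ge0,\quad\xi'_i\ge0,\quad u_i'\xi'_i=0\ \ (i\in I).\tag{5}$$

Let $W$ be the set of $u\in U$ with $f(\bar x,u)\notin F(\bar x)+\mathrm{int}K$. Put $a(u,\lambda):=\lambda f_x(\bar x,u)$ and

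$$\Sigma:=\{(u,\lambda):u\in W,\ \|\lambda\|=1,\ (u,\lambda)\text{ is stationary at }\bar x\},$$

$$C:=\{d\in T_\Omega:a(s)d\le0\text{ for all }s\in\Sigma\}.$$

When $s=(u,\lambda)\in\Sigma$ is given, we work in the chart centered at $u$, and derivatives without arguments are taken at $(\bar x,u)$. We write $f''[d,v]$ for $f''((d,v),(d,v))$, put $\xi:=\lambda f_u$, and define the subspaces

$$E_0:=\{v:v_i=0\text{ for }i\in I\},\qquad E:=\{v:v_i=0\text{ whenever }\xi_i>0\},$$

$$L:=\mathrm{span}(K\cap\lambda^\perp),\qquad Z:=\{v\in E:f_uv\in L\}.$$

The assumptions concern only $f(\bar x,\cdot)$.

- **(A1)** If $u\in W$, $u'\in U$ and $f(\bar x,u')\le f(\bar x,u)$, then $u'=u$.
- **(A2)** For $s\in\Sigma$ and $v\in Z\setminus\{0\}$, one has $\lambda f_{uu}(v,v)>0$.
- **(A3)** For $s\in\Sigma$ and $v\in Z\setminus\{0\}$, there is $v'\in E_0$ with $\lambda f_{uu}(v,v')\ne0$.

**Remark 6.1.** Condition (A2) is a strong second-order condition in the spirit of [18], and (A3) is a transversality condition. Where strict complementarity holds we have $E=E_0$, and (A3) follows from (A2). In particular, (A3) is redundant if $W$ does not meet the boundary of $U$.

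The assumptions do not force $F(\bar x)+K$ to be convex. For instance, let $K=\mathbb R^2_+$, $U=[0,1]$ and $\partial_uf_1(\bar x,\cdot)>0>\partial_uf_2(\bar x,\cdot)$. Then $Z=\{0\}$ for every $s\in\Sigma$, and (A1)–(A3) hold whatever the curvature of the arc $F(\bar x)$.

For $s\in\Sigma$ and $a(s)d=0$, define

$$Q(s,d):=\frac12\ \sup_{\bar v\in T\cap E}\ \inf\big\{\lambda f''[d,v]-\lambda f''[0,\bar v]:\ v\in T,\ f'(d,v)\le f'(0,\bar v)\big\},\tag{6}$$

with $\inf\emptyset=+\infty$. The vector $\bar v$ describes the movement of the point of $F(\bar x)$ that is to be dominated.

A *multiplier* is a finite, possibly empty, family of numbers $\gamma_i>0$ and pairs $s_i\in\Sigma$ such that

$$\sum_i\gamma_i\le1,\qquad-\sum_i\gamma_ia(s_i)\in N_\Omega .$$

If $d\in C$, these conditions force $a(s_i)d=0$ for all $i$. We may therefore set

$$\Theta(d):=\sup\Big\{\sum_i\gamma_iQ(s_i,d):(\gamma_i,s_i)_i\text{ is a multiplier}\Big\}\ \ge0,\qquad d\in C.$$

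6.2. **Auxiliary results.** Conditions (A1) and (A2) are assumed from now on. We use three elementary facts.

- **(F1)** If $u\in W$, $x_j\to\bar x$ and $\mathrm{dist}(f(\bar x,u)-f(x_j,u_j),K)\to0$, then $u_j\to u$. This follows from (A1) and the compactness of $U$.
- **(F2)** Let $s\in\Sigma$. If $f_uv\in-K$, and $v_i\ge0$ whenever $\xi_i>0$, then $v\in Z$. Indeed, $0\le\xi v=\lambda f_uv\le0$.
- **(F3)** Let $z\notin F(x)+K$ have the nearest point $f(x,u')+\kappa=z+\rho\lambda'$ in $F(x)+K$, where $\kappa\in K$, $\rho>0$ and $\|\lambda'\|=1$. Then $\lambda'\in K^*$, $\lambda'\kappa=0$, and $(u',\lambda')$ is stationary at $x$. These are the first-order conditions for the squared distance.

By (F2), the limiting directions of an unbounded feasible sequence in (6) lie in $Z$. So (A2) gives $Q(s,d)>-\infty$.

**Lemma 6.1.** *Let $x_j=\bar x+t_jd_j$, where $t_j\downarrow0$, $d_j\to d$ and $g(x_j)=o(t_j)$. Then $a(s)d\le0$ for every $s\in\Sigma$. If $a(s)d=0$, then*

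$$\liminf_{j}\frac{g(x_j)-t_ja(s)d_j}{t_j^2}\ge Q(s,d).$$

*Proof.* Denote the quotient by $c_j$ and fix $\bar v\in T\cap E$. Choose $u_j\in U$ with

$$f(x_j,u_j)-f(\bar x,t_j\bar v)\in-K+g(x_j)\mathbb B.\tag{7}$$

By (F1), $u_j\to u$, so $u_j=t_jv_j$ with $v_j\in T$. Apply $\lambda$ to (7) and use $\xi v_j\ge0=\xi\bar v$. Taylor's formula gives

$$c_j\ge\tfrac12\big(\lambda f''[d_j,v_j]-\lambda f''[0,\bar v]\big)+o(1+\|v_j\|^2).$$

Pass to a subsequence realizing $\liminf c_j$. After a further extraction there are two cases.

If $\|v_j\|\to\infty$ and $v_j/\|v_j\|\to\hat v$, divide (7) by $t_j\|v_j\|$ to get $f_u\hat v\in-K$. Then (F2) and (A2) give $c_j\to+\infty$.

If $v_j\to v$, divide (7) by $t_j$ to get $f'(d,v)\le f'(0,\bar v)$. In this case $\lim c_j\ge\frac12(\lambda f''[d,v]-\lambda f''[0,\bar v])$.

In both cases $\liminf c_j>-\infty$, which implies $a(s)d\le0$. The second assertion follows because $\bar v$ was arbitrary. □

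**Lemma 6.2.** (a) *If pairs $(u_j,\lambda_j)$ are stationary at $\bar x$ and converge to $s=(u,\lambda)\in\Sigma$, then $u_j\in W$ for large $j$.*

(b) *If $u\in W$, $x_j\to\bar x$ and $z_j\to f(\bar x,u)$, then $z_j$ has a unique nearest point in $F(x_j)+K$ for large $j$.*

*Proof.* We argue by contradiction and pass to subsequences freely.

(a) Suppose that $f(\bar x,u_j')\le f(\bar x,u_j)$ with $h_j:=u_j'-u_j\ne0$. By (F1), $h_j\to0$. Let $h_j/\|h_j\|\to\hat v$, so that $f_u\hat v\in-K$. If $\xi_i>0$, then $u_{j,i}=0$ for large $j$, and hence $\hat v_i\ge0$. By (F2), $\hat v\in Z$. Stationarity gives

$$0\ge\lambda_j\big(f(\bar x,u_j')-f(\bar x,u_j)\big)\ge\tfrac12\lambda f_{uu}(h_j,h_j)+o(\|h_j\|^2),$$

which contradicts (A2).

(b) Suppose that there are two nearest points

$$f(x_j,u_j^\iota)+\kappa_j^\iota=z_j+\rho_j\lambda_j^\iota\qquad(\iota=1,2),$$

written as in (F3), with $\lambda_j^1\ne\lambda_j^2$. Then $\rho_j\to0$, and $u_j^\iota\to u$ by (F1). Let $\lambda_j^\iota\to\lambda^\iota$. Since $K$ is solid, $\bar\lambda:=\lambda^1+\lambda^2\ne0$. By (F3), $s:=(u,\bar\lambda/\|\bar\lambda\|)\in\Sigma$, and the subspaces below refer to this pair.

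Put $\xi_j^\iota:=\lambda_j^\iota f_u(x_j,u_j^\iota)$ and $h_j:=u_j^2-u_j^1$. We have

$$f(x_j,u_j^2)-f(x_j,u_j^1)=\rho_j(\lambda_j^2-\lambda_j^1)+\kappa_j^1-\kappa_j^2.\tag{8}$$

Multiply (8) by $\lambda_j^1-\lambda_j^2$. The right side becomes negative, so $h_j\ne0$. On the left, expand the term with $\lambda_j^\iota$ at $u_j^\iota$. Using $\lambda_j^\iota\kappa_j^\iota=0=\xi_j^\iota u_j^\iota$, we obtain

$$\rho_j\|\lambda_j^1-\lambda_j^2\|^2+(\lambda_j^1+\lambda_j^2)(\kappa_j^1+\kappa_j^2)+(\xi_j^1+\xi_j^2)(u_j^1+u_j^2)=-\tfrac12\bar\lambda f_{uu}(h_j,h_j)+o(\|h_j\|^2).$$

Let $h_j/\|h_j\|\to\hat v$. The three terms on the left are nonnegative. Hence $\bar\lambda f_{uu}(\hat v,\hat v)\le0$, and each term is $O(\|h_j\|^2)$.

The bound on the third term and (5) give $\hat v\in E$. The bound on the first gives $\rho_j\|\lambda_j^1-\lambda_j^2\|=O(\sqrt{\rho_j}\,\|h_j\|)=o(\|h_j\|)$. For the second, write $\kappa_j^\iota$ as a nonnegative combination of finitely many fixed generators of $K$. The coefficients of the generators outside $\bar\lambda^\perp$ are $O(\|h_j\|^2)$, so $\mathrm{dist}(\kappa_j^\iota,L)=O(\|h_j\|^2)$.

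Dividing (8) by $\|h_j\|$ now gives $f_u\hat v\in L$. Thus $\hat v\in Z$, contrary to (A2). □

If $g(x)>0$, we call $(\bar u,\lambda)$ a *worst pair* for $x$ when $\mathrm{dist}(f(\bar x,\bar u),F(x)+K)=g(x)$ and $f(\bar x,\bar u)+g(x)\lambda$ is a corresponding nearest point. Worst pairs exist by compactness. The next lemma is the main step. It requires no information on the rate at which worst pairs converge.

**Lemma 6.3.** *Assume also (A3), and let $d\in C$. Let $x_j=\bar x+t_jd+t_j^2w_j$, where $t_j\downarrow0$, $t_jw_j\to0$ and $g(x_j)>0$. Let $s_j=(\bar u_j,\lambda_j)$ be worst pairs for $x_j$ such that*

$$s_j\to s=(u,\lambda),\qquad c_j:=t_j^{-2}g(x_j)-a(s_j)w_j\to c\in\,]-\infty,+\infty].$$

*Then $s\in\Sigma$, $a(s)d=0$, $c<+\infty$ and $c\le Q(s,d)$.*

*Proof.* We again pass to subsequences freely.

*Step 1: a common normal.* Put $z_j:=f(\bar x,\bar u_j)$. If $u\notin W$, continuity gives $z_j\in F(x_j)+K$ for large $j$, contrary to $g(x_j)>0$. So $u\in W$. By (F3),

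$$f(x_j,u_j)-f(\bar x,\bar u_j)=g(x_j)\lambda_j-\kappa_j,\qquad\kappa_j\in K,\quad\lambda_j\kappa_j=0,\tag{9}$$

where $(u_j,\lambda_j)$ is stationary at $x_j$. By (F1), $u_j\to u$, and hence $s\in\Sigma$.

The Euclidean distance to a closed set is differentiable at each outside point that has a unique nearest point [19, Example 8.53 and Theorem 9.18]. By Lemma 6.2(b), the distance to $F(x_j)+K$ is thus differentiable at $z_j$, with gradient $-\lambda_j$. Since $\bar u_j$ maximizes $\mathrm{dist}(f(\bar x,\cdot),F(x_j)+K)$ on $U$, the pair $s_j$ is stationary at $\bar x$.

*Step 2: expansion.* Put

$$\bar\xi_j:=\lambda_jf_u(\bar x,\bar u_j),\quad\xi_j:=\lambda_jf_u(x_j,u_j),\quad v_j:=\frac{u_j-\bar u_j}{t_j},\quad\eta_j:=\frac{\xi_j-\bar\xi_j}{t_j}.$$

Both $(\bar u_j,\bar\xi_j)$ and $(u_j,\xi_j)$ satisfy (5). Hence $\eta_jv_j\le0$, and $v_j\in E$ for large $j$. Moreover,

$$\eta_j=\lambda f_{xu}(d,\cdot)+\lambda f_{uu}(v_j,\cdot)+o(1+\|v_j\|).$$

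Suppose that $\|v_j\|\to\infty$ and $v_j/\|v_j\|\to\hat v$. Then $\lambda f_{uu}(\hat v,\hat v)\le0$. Also $f_u\hat v\in-K$, by (9) and $g(x_j)=O(t_j)$. This contradicts (F2) and (A2).

So we may assume that $v_j\to v\in E$ and $\eta_j\to\eta=\lambda f_{xu}(d,\cdot)+\lambda f_{uu}(v,\cdot)$. Multiplying (9) by $\lambda_j$ and expanding at $(\bar x,\bar u_j)$, we get

$$c_j=\frac{a(s_j)d}{t_j}+\frac{\bar\xi_jv_j}{t_j}+\tfrac12\lambda f''[d,v]+o(1).\tag{10}$$

*Step 3: truncation.* Let $J$ be the set of $i\in I$ with $(\lambda f_u)_i=0$, and choose $R>\sup_j(\|v_j\|+\|\eta_j\|)$. Define $b_j,\beta_j\in\mathbb R^q$ by

$$b_{j,i}:=\min\{\bar u_{j,i}/t_j,R\},\qquad\beta_{j,i}:=\min\{\bar\xi_{j,i}/t_j,R\}\qquad(i\in J),$$

with all other coordinates zero. We may assume that $b_j\to b$ and $\beta_j\to\beta$. For $i\in J$ we claim that

$$\beta_{j,i}+\eta_{j,i}\ge0,\qquad(b_{j,i}+v_{j,i})(\beta_{j,i}+\eta_{j,i})=0,\qquad\bar\xi_{j,i}v_{j,i}/t_j=\beta_{j,i}v_{j,i}.\tag{11}$$

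If neither number is truncated, this follows from (5). If $\bar u_{j,i}>Rt_j$, then $u_{j,i}>0$, so $\bar\xi_{j,i}=\beta_{j,i}=\eta_{j,i}=0$. If $\bar\xi_{j,i}>Rt_j$, then $\beta_{j,i}+\eta_{j,i}>0$ and $\xi_{j,i}>0$, so $b_{j,i}=v_{j,i}=0$. This proves (11). Coordinates outside $J$ do not contribute to $\bar\xi_jv_j$, and therefore $\bar\xi_jv_j/t_j\to\beta v$.

*Step 4: moving the stationary pair.* Let $P$ be the coordinate projection onto $E$, and put $H(u',\lambda'):=P(\lambda'f_u(\bar x,u'))$. This map is $C^1$ near $s$. A vector of $E$ orthogonal to $H'(s)(E_0\times L^\perp)$ belongs to $Z$ and is $\lambda f_{uu}$-orthogonal to $E_0$. By (A3) it is zero. Hence $H'(s)$ maps some subspace $S\subseteq E_0\times L^\perp$ isomorphically onto $E$.

By the implicit function theorem, the equation

$$H(s'-(b',0)-\sigma)=H(s')-\beta'$$

has a $C^1$ solution $\sigma(s',b',\beta')\in S$ for $s'$ near $s$ and $b',\beta'\in E$ near $0$, with $\sigma(s',0,0)=0$. Set

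$$s_j'=(u_j',\lambda_j'):=s_j-(t_jb_j,0)-\sigma(s_j,t_jb_j,t_j\beta_j).$$

Then $(s_j-s_j')/t_j$ converges to a pair $(\bar v,\dot\lambda)$ such that

$$\bar v-b\in E_0,\qquad\dot\lambda\in L^\perp,\qquad P\big(\lambda f_{uu}(\bar v,\cdot)+\dot\lambda f_u\big)=\beta.\tag{12}$$

In particular, $\bar v\in T\cap E$.

We check that $s_j'$ is stationary at $\bar x$ for large $j$. The vector $\lambda_j'$ agrees with $\lambda_j$ on the generators of $K$ lying in $\lambda^\perp$, and it is positive on the others. So $\lambda_j'\in K^*$. Let $\xi_j':=\lambda_j'f_u(\bar x,u_j')$. By construction:

- for $i\notin I$, $\xi'_{j,i}=0$;
- for $i\in J$, $0\le u'_{j,i}\le\bar u_{j,i}$ and $0\le\xi'_{j,i}\le\bar\xi_{j,i}$;
- for $i\in I\setminus J$, $u'_{j,i}=0<\xi'_{j,i}$.

Thus (5) holds. By Lemma 6.2(a), $(u_j',\lambda_j'/\|\lambda_j'\|)\in\Sigma$, so $a(s_j')d\le0$. Consequently

$$\frac{a(s_j)d}{t_j}\le\frac{(a(s_j)-a(s_j'))d}{t_j}\longrightarrow\lambda f_{xu}(d,\bar v)+\dot\lambda f_xd .$$

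Together with (10), this gives

$$c\le\lambda f_{xu}(d,\bar v)+\dot\lambda f_xd+\beta v+\tfrac12\lambda f''[d,v]<+\infty.\tag{13}$$

Since $c$ is finite, (10) shows that $a(s_j)d=O(t_j)$. Hence $a(s)d=0$. Also $g(x_j)/t_j=t_jc_j+a(s_j)t_jw_j\to0$, so (9) yields $f'(d,v)\in-K$. As $\lambda f'(d,v)=0$, we have $f'(d,v)\in L$.

*Step 5: comparison with $Q$.* Put $v^0:=\bar v+v$ and

$$G(v'):=\tfrac12\big(\lambda f''[d,v']-\lambda f''[0,\bar v]\big)+\dot\lambda f'(d,v'-\bar v).$$

By (12), the upper bound in (13) equals $G(v^0)$, and $P\nabla G(v^0)=P\eta+\beta$. The coordinates of this vector vanish outside $J$. By (11), they are nonnegative on $J$, and the vector is orthogonal to $v^0$.

Let $v'\in T$ satisfy $f'(d,v')\le f'(0,\bar v)$. Applying $\lambda$ gives $\xi v'=0$. Hence $v'\in E$ and $f'(d,v'-\bar v)\in L$. It follows that $v'-v^0\in Z$ and that the last term of $G(v')$ vanishes. By (A2),

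$$\tfrac12\big(\lambda f''[d,v']-\lambda f''[0,\bar v]\big)=G(v')\ge G(v^0)+\nabla G(v^0)(v'-v^0)\ge G(v^0)\ge c.$$

Therefore $Q(s,d)\ge c$. □

6.3. **The multiplier rule.**

**Theorem 6.1.** *In the setting of Subsection 6.1, assume (A1)–(A3).*

(a) *$\bar x$ is $\preceq_l$-strict of order one if and only if $C=\{0\}$.*

(b) *If $C\ne\{0\}$, then*

$$\mu_l^2=\min\{\Theta(d):d\in C,\ \|d\|=1\}<+\infty .$$

(c) *$\bar x$ is $\preceq_l$-strict of order two if and only if, for every $d\in C$ with $\|d\|=1$, there is a multiplier such that*

$$\sum_i\gamma_iQ(s_i,d)>0.$$

*The "if" parts of* (a) *and* (c) *hold without (A3).*

*Proof. Lower estimate.* If $\mu_l^1=0$, there are $x_j=\bar x+t_jd_j\in\Omega$ with $t_j\downarrow0$, $\|d_j\|=1$, $d_j\to d$ and $g(x_j)=o(t_j)$. Lemma 6.1 gives $d\in C$. This proves the "if" part of (a).

If $\mu_l^2<\infty$, choose such a sequence with $g(x_j)/t_j^2\to\mu_l^2$. Every multiplier satisfies $\sum_i\gamma_ia(s_i)d_j\ge0$, so

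$$g(x_j)\ge\sum_i\gamma_i\big(g(x_j)-t_ja(s_i)d_j\big).$$

By Lemma 6.1, $\mu_l^2\ge\Theta(d)$ for the unit vector $d\in C$. This proves the "if" part of (c). Condition (A3) has not been used so far.

*Upper estimate.* Fix $d\in C$ with $\|d\|=1$. Consider the pairs

$$\big(s,\ t^{-2}g(x)-a(s)w\big),$$

where $x=\bar x+td+t^2w$, $g(x)>0$, and $s$ is a worst pair for $x$. Let $\Gamma$ be the set of their cluster points in $U\times\mathbb B\times[-\infty,+\infty]$ as $t\downarrow0$ and $tw\to0$. This set is compact. By Lemma 6.3, its last coordinate $c$ is never $+\infty$, so it is bounded above by some $\bar c\ge0$. Let $\Gamma_0$ be the part of $\Gamma$ where $c$ is finite.

Let $0<\alpha<\mu_l^2$ and $w\in T_\Omega$. Since $\Omega$ is polyhedral, $x(t):=\bar x+td+t^2w$ lies in $\Omega$ for small $t$, and then $g(x(t))\ge\alpha t^2$. Passing to a cluster point, we see that

$$\text{for every }w\in T_\Omega\text{ there is }(s,c)\in\Gamma_0\text{ with }a(s)w+c\ge\alpha.\tag{14}$$

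Taking $w=0$ shows that $\mu_l^2\le\bar c$. Hence $\mu_l^1=0$, which completes (a).

Next, the point $(0,\alpha)$ lies in the closure of the convex set

$$D:=\mathrm{conv}\big(\{(0,0)\}\cup\{(a(s),c):(s,c)\in\Gamma_0\}\big)+N_\Omega\times\mathbb R_- .$$

Otherwise some $(w,\tau)$ would satisfy $\sup_{(a,c)\in D}(aw+\tau c)<\tau\alpha$. Since $(0,0)\in D$, we would have $\tau>0$, and we could take $\tau=1$. Finiteness of the supremum would give $w\in T_\Omega$, contradicting (14).

By Carathéodory's theorem, each term of a sequence in $D$ tending to $(0,\alpha)$ can be written with at most $n+2$ points of $\Gamma_0$. Along a subsequence, the weights converge to numbers $\gamma_i\geq0$ and the points converge to $(s_i,c_i)\in\Gamma$. Since $c\le\bar c$ on $\Gamma$, we obtain

$$\sum_i\gamma_i\le1,\qquad-\sum_i\gamma_ia(s_i)\in N_\Omega,\qquad\alpha\le\sum_{\gamma_i>0}\gamma_ic_i .$$

In particular, $c_i$ is finite when $\gamma_i>0$. For these indices Lemma 6.3 gives $s_i\in\Sigma$ and $c_i\le Q(s_i,d)$. They form a multiplier, and so $\Theta(d)\ge\alpha$.

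Thus $\mu_l^2\le\Theta(d)$ for every unit vector $d\in C$; when $\mu_l^2=0$ this is trivial. Together with the lower estimate, this proves (b) and (c). □

**Example 6.1.** Let $\Omega=[0,1]\subset\mathbb R$, $\bar x=0$, $K=\{y\in\mathbb R^2:y_2\ge|y_1|\}$, $U=[-1,1]\times[0,2]$ and

$$f(x,u)=\big(u_1,\ u_1^2+(u_2-\omega(u_1)-x)^2-x\,\omega(u_1)\big),$$

where either $\omega(z)=z$ or $\omega(z)=-z^2$.

In both cases the Hessian of $f_2(0,\cdot)$ is positive definite on $U$. This gives (A2). It also gives (A1), because each point of $W$ is then the unique minimizer of $\lambda f(0,\cdot)$ for some $\lambda\in K^*\setminus\{0\}$.

Put $\psi(x,z):=\min_{u_2}f_2(x,z,u_2)$. A calculation gives $\psi(x,z)-\psi(0,z)=\chi(x,\omega(z))$, where

$$\chi(x,\omega)=\begin{cases}-x\omega&\text{if }\omega\ge0,\\-\omega(\omega+x)&\text{if }-x\le\omega\le0,\\x(\omega+x)&\text{if }\omega\le-x.\end{cases}$$

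On $\Sigma$ one has $|u_1|\le1/2$, $u_2=\max\{\omega(u_1),0\}$ and $a(s)=-\lambda_2|\omega(u_1)|$. Hence $C=\mathbb R_+$, and only $s_0=((0,0),(0,1))$ can enter a multiplier. At all other points of $\Sigma$, $E=E_0$.

At $s_0$ we have $Z=\{0\}\times\mathbb R$, $E_0=\mathbb R\times\{0\}$ and $\lambda f_{uu}((0,1),(1,0))=-2\omega'(0)$. So (A3) holds exactly when $\omega'(0)\ne0$. Formula (6) becomes

$$Q(s_0,1)=\sup_{\bar v_1\in\mathbb R}\chi(1,\omega'(0)\bar v_1).$$

(i) *The supremum over $\bar v$ is needed.* For $\omega(z)=z$, Theorem 6.1 gives $\mu_l^2=1/4$, whereas the choice $\bar v=0$ in (6) gives $0$. In fact, $\chi(x,z)>0$ only when $-x<z<0$. So every fixed point of $F(0)$ belongs to $F(x)+K$ for all small $x\geq0$, although $\bar x$ is $\preceq_l$-strict of order two.

(ii) *Condition (A3) cannot be omitted.* For $\omega(z)=-z^2$ we get $\Theta(1)=0$. On the other hand, $\psi(x,\cdot)$ is convex, and for small $x$ its slope at $z=\sqrt{x/2}$ lies in $[0,1]$. So $F(x)+K$ lies above the tangent line at this point. The point $(z,\psi(0,z))\in F(0)$ lies vertically $x^2/4$ below that line. Hence $\mu_l^2\ge1/(4\sqrt2)>\Theta(1)$.

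## 7. Conclusions

For $K$-convex maps, strict efficiency of every order has been characterized by a subdifferential in arbitrary normed spaces, with $F(\bar x)$ $K$-compact in the case of $\preceq_l$. When $X$ is finite-dimensional and the derivative of [11] exists, that derivative gives a characterization as well. For nondegenerate $C^2$ families with polyhedral $K$ and $\Omega$, Theorem 6.1 gives an exact second-order rule for $\preceq_l$ without convexity.

Condition (A1) excludes crossings of different branches of the minimal front of $F(\bar x)$. We have not treated such crossings, nonpolyhedral cones, or multiplier rules of order greater than two in the nonconvex case.
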